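# Dimensionality Reduction Fails on Average, Continuous or Not: Two Exponential Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Lui, Ding, Huang and McCann bounded the precision of a Lipschitz dimensionality reduction (DR) map at its worst query. We bound the average precision $P$ and recall $R$ of every measurable map from $n$ to $m=n-k$ dimensions, for uniformly distributed data. When $m=o(n)$, the optimal tradeoff is, to exponential order, the curve
$$R=\rho^{k/2},\qquad P=\big(4\rho(1-\rho)\big)^{k/2},\qquad \tfrac12\le\rho<1 .$$
At break-even, each removed dimension therefore costs a factor $\sqrt3/2$. The same constant governs the best nearest-neighbour overlap of any embedding of a large finite sample. For all $m<n$ we prove $\min(P,R)\le n\exp(-ck/\log^2(2n/k))$, so constant precision and recall are impossible once $C\log^3n$ dimensions are removed. The proof rests on a comparison inequality between an arbitrary measure and a sphere, which may be useful elsewhere.

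## 1 Introduction

A DR map $f$ turns data into a retrieval system. Given a query $x$, the system returns the points whose images lie near $f(x)$, while the user wants the points that lie near $x$. Precision and recall compare these two sets [20].

Lui, Ding, Huang and McCann [16] studied this model when the embedding dimension $m$ is below the intrinsic dimension $n$. Using the waist inequality, they showed that every Lipschitz map has a query at which precision is small, with a bound depending on the Lipschitz constant. Three questions remained.

- **What happens on average?** Their average-case statement concerns $m=1$ and certain neural networks. In general, most fibers of a continuous map can be small [1].
- **What happens without continuity?** Methods such as t-SNE tear the data, and the waist inequality does not apply to them.
- **What happens for finite samples?** They posed the discrete theory as an open direction.

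We address all three, with no regularity assumption on the map.

Our first main result is the optimal average precision–recall curve for $m=o(n)$ (Theorems 1 and 2). It is attained by keeping $m$ coordinates and cutting the remaining space into round cells. For finite samples, the best planar picture of uniform $n$-dimensional data retains a fraction $(\sqrt3/2)^n$ of the $K$ nearest neighbours, up to a factor $O(\sqrt n)$, once $K$ is large (Theorem 3).

Our second main result concerns mild reduction, where $m/n$ may tend to $1$. The loss is still exponential in $n-m$, up to logarithmic factors (Theorem 4). The number of dimensions that can be removed while keeping precision and recall above $1/n$ lies between $c\log n$ and $C\log^3n$.

The proofs use no topology. For the first result we apply the sharp Young inequality in $\mathbb R^n$ to Gaussian windows placed in $\mathbb R^m$. Integrating over the windows cancels exactly $m$ of the $n$ factors in Young's constant. Passing from Gaussians to balls then costs $e^{O(m)}$, which is too much when $m$ is close to $n$. The second result avoids this cost by comparing lower tails of distances. High precision forces embedded distances to have a lower tail no heavier than that of a sphere in $\mathbb R^n$. High recall forces a tail at least as heavy as that of a sphere in $\mathbb R^m$.

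### 1.1 Notations

Throughout, $1\le m<n$ and $k=n-m$. The data are uniform on a measurable set $\Omega\subset\mathbb R^n$ of finite positive volume. A *DR map* is any measurable $f:\Omega\to\mathbb R^m$. For a pair $x,x'$ we write $T=|f(x)-f(x')|^2$.

The symbol $|\cdot|$ denotes Euclidean norm, volume or cardinality. Balls $B_r(x)$ are closed, and $\omega_d$ is the volume of the unit ball in $\mathbb R^d$. The letters $c,C$ denote positive absolute constants that may change from line to line. For $0<\epsilon\le1$ put
$$\kappa_\epsilon=\left(\frac{(4\epsilon)^\epsilon}{(1+\epsilon)^{1+\epsilon}}\right)^{1/2},\qquad\text{so that}\quad \kappa_{1/3}=\frac{\sqrt3}2 .$$

## 2 Precision and recall on average

We first pool the quantities of [16] over all queries. We then give the optimal tradeoff and its discrete counterpart.

### 2.1 Pooled precision and recall

**Definition 1 (Precision and Recall).** Fix $r_U,r_V>0$. Let $U_x=B_{r_U}(x)$, $V_x=B_{r_V}(f(x))$ and $|U|=\omega_nr_U^n$. Put
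$$\mathrm{Hit}=\int_\Omega|f^{-1}(V_x)\cap U_x|\,dx,\qquad \mathrm{Ret}=\int_\Omega|f^{-1}(V_x)|\,dx,$$
$$P=\frac{\mathrm{Hit}}{\mathrm{Ret}},\qquad R=\frac{\mathrm{Hit}}{|\Omega||U|},\qquad F=\min(P,R).$$

These are the usual micro-averages. Thus $R$ is the mean of the pointwise recall of [16], and $P$ is the mean of the pointwise precision weighted by the volume retrieved. The $F_1$ score lies between $F$ and $2F$.

### 2.2 The optimal tradeoff

**Theorem 1 (Precision Upper Bound, All Maps).** For every $\Omega$, every DR map, all radii and all $\rho\in[\frac12,1)$,
$$R\ge\rho^{k/2}\quad\Longrightarrow\quad P\le6^m\big(4\rho(1-\rho)\big)^{k/2}.$$
Moreover, $F\le6^{m/3}(\sqrt3/2)^k$.

**Theorem 2 (Attainability).** Let $\Omega$ be a convex body and $\rho\in[\frac12,1)$. For every sufficiently small $r_U$ there are a smooth DR map and a radius $r_V$ with
$$R\ge\frac ck\,\rho^{k/2},\qquad P\ge\frac ck\,\big(4\rho(1-\rho)\big)^{k/2}.$$

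When $m=o(n)$ the two theorems agree up to a factor $e^{o(n)}$. The break-even point is $\rho=3/4$.

**Remark 1.** The optimum does not depend on how small $r_U$ is relative to $\Omega$. The precision bound of [16] contains this ratio to the power $k$. Tearing, or an unrestricted Lipschitz constant, removes that dependence, but the exponential loss remains.

**Remark 2.** At constant recall the loss is faster than exponential. For $R\ge2^{-k/2}$, taking $\rho=R^{2/k}$ gives $P\le6^m\big(8\log(1/R)/k\big)^{k/2}$.

The factor $6^m$ comes only from the sharp boundary of $V_x$. For Gaussian retrieval weights it disappears.

**Proposition 1 (Gaussian Neighbourhoods).** For every DR map, $b>0$ and $0<\epsilon\le1$,
$$\iint_{\Omega^2}\mathbf 1_{|x-x'|\le r_U}\,e^{-\epsilon bT}\ \le\ \kappa_\epsilon^{\,n-m}\,\big(|\Omega||U|\big)^{1-\epsilon}\Big(\iint_{\Omega^2}e^{-bT}\Big)^{\epsilon}.$$

With constant $1$ this would follow from Hölder's inequality. Each removed dimension improves the constant by a factor $\kappa_\epsilon$, even when $m=n-1$. Appendix B proves the three statements.

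### 2.3 Finite samples

Let $x_1,\dots,x_N\in\mathbb R^n$. An *embedding* is any list $y_1,\dots,y_N\in\mathbb R^m$ with distinct pairwise distances. It may depend on the whole sample. Let $\mathcal N^x(q)$ and $\mathcal N^y(q)$ be the index sets of the $K$ nearest neighbours of point $q$ before and after embedding. The standard neighbour overlap [14] is
$$Q_K(y)=\frac1{NK}\sum_{q=1}^N|\mathcal N^x(q)\cap\mathcal N^y(q)| .$$

**Theorem 3 (Best Neighbour Overlap).** Fix $n>m$, and draw the $x_i$ independently and uniformly from a convex body. If $K\to\infty$ and $K/N\to0$, then with probability tending to one
$$\frac c{\sqrt n}\Big(\frac{\sqrt3}2\Big)^n\ \le\ \max_yQ_K(y)\ \le\ C^m\Big(\frac{\sqrt3}2\Big)^n .$$

The upper bound applies to t-SNE, UMAP and every other algorithm simultaneously. It is not a consequence of Theorem 1, because the retrieval radius now varies with the query, possibly over arbitrarily many scales. Appendix C handles this with a covering lemma for nearest-neighbour graphs.

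## 3 Removing few dimensions

The bound on $F$ in Theorem 1 is empty when $m$ is close to $n$. One might hope that a sufficiently irregular map could store a few extra coordinates inside many others. The next theorem limits this.

**Theorem 4 (Upper Bound in Every Codimension).** For all $m<n$, every $\Omega$, every DR map and all radii,
$$F\le n\exp\left(-\frac{c\,k}{\log^2(2n/k)}\right).$$

In particular, $F\ge1/n$ forces $k\le C\log^3n$, and removing any fixed fraction of the dimensions makes $F$ exponentially small in $n$. Theorem 2 gives $F\ge e^{-Ck}$, so the exponent is optimal up to the logarithmic terms.

We outline the proof, which is given in Appendix D. Rescale so that $r_U=r_V=1$. For $A>0$ define an average over pairs at squared distance $A$:
$$\mathbb E_A\,\varphi(T)=\frac1{|\Omega|}\int_\Omega\int_{S^{n-1}}\mathbf 1_\Omega(x+\sqrt A\theta)\,\varphi\big(|f(x+\sqrt A\theta)-f(x)|^2\big)\,d\theta\,dx .$$
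Here $d\theta$ is uniform probability. The associated measure $\mathbb P_A$ has mass at most one, and polar coordinates give
$$R=\int_0^1\mathbb P_A(T\le1)\,d(A^{n/2}),\qquad \frac RP=\int_0^\infty\mathbb P_A(T\le1)\,d(A^{n/2}).\tag{1}$$

Put $\Phi(A,\lambda)=\mathbb E_Ae^{-\lambda T}$. The first step shows that a map which retrieves little volume cannot often shorten distances.

**Proposition 2 (No Contraction).** There are absolute constants $n_0,c_0>0$ with the following property. Suppose $n\ge n_0$, $4\le\ell\le n/4$ and $R/P\le e^\ell$. Then
$$\Phi(A,\lambda)\le e^{2\ell-\lambda\min(A,1)}\qquad\text{for all }A>0\text{ and }0\le\lambda\le\frac{c_0n}{\log(n/\ell)} .$$

Now draw two points independently from a randomly translated sphere in $\mathbb R^n$, and consider the Laplace transform of their embedded squared distance. Recall bounds it from below at one parameter $\lambda$. Proposition 2 bounds it from above at $4\lambda$. The following inequality shows that in $\mathbb R^m$ these bounds conflict unless $F$ is small.

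### 3.1 A sphere comparison inequality

For $u\ge0$ let
$$\sigma(u)=\min_{0\le\rho<1}\Big[u(1-\rho)-\tfrac12\log(1-\rho^2)\Big].$$
The minimizer solves $\rho/(1-\rho^2)=u$, and $\sigma'(u)=1-\rho$. Hence $\sigma$ is an increasing bijection of $[0,\infty)$. It is analytic at zero, with $\sigma(u)=u-u^2/2+O(u^4)$.

**Theorem 5 (Sphere Comparison).** Let $\pi$ be a mixture of measures $\nu\otimes\nu$, where each $\nu$ is a finite measure on $\mathbb R^m$. Suppose its total mass lies in $(0,1]$, and put $\Lambda(\lambda)=-\log\int e^{-\lambda|y-y'|^2}d\pi$. Then for $\lambda>0$, $u\ge0$ and $\theta\ge1$,
$$\Lambda(\lambda)\le m\,\sigma(u)\quad\Longrightarrow\quad\Lambda(\theta\lambda)\le m\,\sigma(\theta u).$$

If $\nu$ is uniform on the sphere of radius $1/\sqrt2$ and $\pi=\nu\otimes\nu$, Laplace's method gives $\Lambda(mu)/m\to\sigma(u)$ as $m\to\infty$. So spheres are asymptotically extremal. This exactness is what lets us distinguish $m$ from $n$ when their ratio is close to one.

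## 4 Relation to embedding lower bounds and hashing

The closest work is [16], whose definitions we use. Later impossibility results address other questions. Snoeck, Bergam and Verma [18] bound the dimension needed to preserve every edge and non-edge of a graph. Li and Mossel [15] analyse failures of the t-SNE objective, and show by a volume argument that any bounded planar picture of a sparse spherical sample brings distant points together. Arvanitakis, Chatziafratis and Luo [4] prove a collapse of triplet accuracy when the dimension falls by a constant factor. Empirically, Lai and Lijffijt [13] find that $Q_K$ falls with intrinsic dimension for every method they test. Theorem 3 shows that, for large $K$, such a fall is unavoidable.

If $f$ only assigns points to buckets, our problem becomes one of locality-sensitive hashing. Lower bounds there come from hypercontractivity and isoperimetry [3, 17], and our use of Young's inequality follows that idea. The cells in Theorem 2 come from ball carving [2, 8]. Inequality (4) below adapts the log-convexity argument of O'Donnell, Wu and Zhou [22]. The additional difficulty here is that closeness in $\mathbb R^m$ is not transitive, and reducing to buckets loses a factor exponential in $m$.

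Theorem 5 is related to Costa's concavity of entropy power [9] and to the single-crossing property of the minimum mean-square error [12]. Those results concern Shannon entropy and have Gaussian extremizers. Ours concerns a quadratic energy, for which the sphere plays that role. Appendix C uses Stone's cone argument [19], density nets [7] and farthest-first traversal [11].

## 5 Conclusions

The loss caused by reducing intrinsic dimension is an average phenomenon, and it does not depend on continuity. We found its exact exponential rate for $m=o(n)$, for volumes and for large samples. For every $m<n$ we found the order of the exponent up to logarithmic terms.

We conjecture that the factor $6^m$ in Theorem 1 can be replaced by a polynomial in $n$, as Proposition 1 suggests. This would also remove the squared logarithm from Theorem 4. Our results assume uniform data on a flat domain, and Theorem 3 does not cover a fixed number of neighbours.

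## References

1. H. Alpert, L. Guth. A family of maps with many small fibers. *J. Topol. Anal.*, 2015.
2. A. Andoni, P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. *FOCS*, 2006.
3. A. Andoni, P. Indyk, T. Laarhoven, I. Razenshteyn, L. Schmidt. Practical and optimal LSH for angular distance. *NIPS*, 2015.
4. D. Arvanitakis, V. Chatziafratis, Y. Luo. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346.
5. W. Beckner. Inequalities in Fourier analysis. *Ann. of Math.*, 1975.
6. H. J. Brascamp, E. H. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Adv. Math.*, 1976.
7. T.-H. H. Chan, M. Dinitz, A. Gupta. Spanners with slack. *ESA*, 2006.
8. M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.
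9. M. Costa. A new entropy power inequality. *IEEE Trans. Inf. Theory*, 1985.
10. I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.*, 1938.
11. T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 1985.
12. D. Guo, Y. Wu, S. Shamai, S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*, 2011.
13. F. Lai, J. Lijffijt. An empirical analysis of what dimensionality reduction preserves as the intrinsic dimension increases. arXiv:2612.32285.
14. J. A. Lee, M. Verleysen. Quality assessment of dimensionality reduction: rank-based criteria. *Neurocomputing*, 2009.
15. R. Li, E. Mossel. Some theoretical limitations of t-SNE. arXiv:2604.13295.
16. K. Y. C. Lui, G. W. Ding, R. Huang, R. J. McCann. Dimensionality reduction has quantifiable imperfections: two geometric bounds. *NeurIPS*, 2018.
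17. R. Motwani, A. Naor, R. Panigrahy. Lower bounds on locality sensitive hashing. *SIAM J. Discrete Math.*, 2007.
18. S. Snoeck, N. Bergam, N. Verma. Compressibility barriers to neighborhood-preserving data visualizations. arXiv:2508.07119.
19. C. J. Stone. Consistent nonparametric regression. *Ann. Statist.*, 1977.
20. J. Venna, J. Peltonen, K. Nybo, H. Aidos, S. Kaski. Information retrieval perspective to nonlinear dimensionality reduction for data visualization. *JMLR*, 2010.
21. G. N. Watson. *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge, 1944.
22. R. O'Donnell, Y. Wu, Y. Zhou. Optimal lower bounds for locality sensitive hashing (except when q is tiny). arXiv:0912.0250.

## Appendix A. Young's inequality and ball carving

The sharp Young inequality [5, 6], for exponents $p,p,r$ with $2/p+1/r=2$, has constant $(A_p^2A_r)^n$. Here $A_p^2=p^{1/p}/p'^{1/p'}$ and $p'$ is the conjugate exponent. Take $p=2/(1+\epsilon)$ and $r=1/(1-\epsilon)$. For nonnegative $\phi,\psi$ on $\mathbb R^n$ this gives
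$$\iint\phi(x)\psi(x')\mathbf 1_{|x-x'|\le r_U}\,dx\,dx'\le\kappa_\epsilon^n\,|U|^{1-\epsilon}\|\phi\|_p\|\psi\|_p .\tag{2}$$

Write $v_d=\omega_dd^{d/2}$ for the volume of a ball of radius $\sqrt d$ in $\mathbb R^d$. Stirling's formula gives
$$\sqrt{\pi d}\le(2\pi e)^{d/2}/v_d\le2.1\sqrt d.\tag{3}$$

**Lemma 1 (Ball Carving).** Let $E\subset\mathbb R^d$ be compact, $s>0$ and $\rho\in[\frac12,1)$. There is a random finite partition of $E$, cut out by spheres, in which every cell lies in a ball of radius $s$. Any two points at distance at most $2s\sqrt{1-\rho}$ share a cell with probability at least $c\,d^{-1/2}\rho^{d/2}$.

*Proof.* Draw independent uniform centres from a ball containing the $s$-neighbourhood of $E$. Assign each point to the first centre within distance $s$. Almost surely finitely many centres suffice. The two points share a cell with probability
$$\frac{|B_s(x)\cap B_s(x')|}{|B_s(x)\cup B_s(x')|}\ge\frac{\omega_{d-1}}{\omega_d}\int_{\sqrt{1-\rho}}^1t(1-t^2)^{\frac{d-1}2}dt=\frac{\omega_{d-1}\,\rho^{(d+1)/2}}{(d+1)\,\omega_d}.$$
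Finally, $\omega_{d-1}/\omega_d\ge c\sqrt d$. ∎

## Appendix B. Proofs for Section 2.2

*Proof of Proposition 1.* Put $a=\epsilon b$, $p=2/(1+\epsilon)$ and $\mathcal E(t)=\iint_{\Omega^2}e^{-tT}$. For $w\in\mathbb R^m$ let
$$\phi_w(x)=\mathbf 1_\Omega(x)\,e^{-2a|f(x)-w|^2},\qquad\psi(w)=\|\phi_w\|_p^p .$$
Gaussian integration gives, for $x,x'\in\Omega$,
$$\int\phi_w(x)\phi_w(x')\,dw=\Big(\frac\pi{4a}\Big)^{m/2}e^{-aT},$$
and also
$$\int\psi=\Big(\frac\pi{2ap}\Big)^{m/2}|\Omega|,\qquad\int\psi^2=\Big(\frac\pi{4ap}\Big)^{m/2}\mathcal E(ap).$$

Apply (2) to each $\phi_w$ and integrate in $w$. By Hölder's inequality, $\int\psi^{1+\epsilon}\le(\int\psi)^{1-\epsilon}(\int\psi^2)^\epsilon$. So the left side of the proposition is at most
$$\kappa_\epsilon^n\,\big(|\Omega||U|\big)^{1-\epsilon}\big((1+\epsilon)2^{-\epsilon}\big)^{m/2}\,\mathcal E(ap)^\epsilon .$$

Let $\mu$ be the image under $f$ of Lebesgue measure on $\Omega$. Then $t^{m/2}\mathcal E(t)$ is a constant multiple of $\int e^{-|\zeta|^2/4t}|\hat\mu(\zeta)|^2d\zeta$, so it is nondecreasing in $t$. Since $ap=2\epsilon b/(1+\epsilon)\le b$,
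$$\mathcal E(ap)\le\Big(\frac{1+\epsilon}{2\epsilon}\Big)^{m/2}\mathcal E(b).$$
The factors depending on $m$ multiply to $\big((1+\epsilon)^{1+\epsilon}/(4\epsilon)^\epsilon\big)^{m/2}=\kappa_\epsilon^{-m}$. ∎

*Proof of Theorem 1.* Rescale so that $r_V=1$. Let $\gamma(y)=e^{-b|y|^2}$, and let $\chi$ be the uniform probability density on $B_{1/2}(0)\subset\mathbb R^m$.

The density $\chi*\chi$ has mean zero and second moment at most $1/2$. By Jensen's inequality, $\gamma\le e^{b/2}\,\gamma*\chi*\chi$. Also $\chi*\chi\le(2^m/\omega_m)\mathbf 1_{B_1(0)}$. Therefore
$$\mathcal E(b)\le e^{b/2}\langle\chi*\mu,\gamma*\chi*\mu\rangle\le e^{b/2}\|\gamma\|_1\|\chi*\mu\|_2^2\le e^{b/2}\Big(\frac\pi b\Big)^{m/2}\frac{2^m}{\omega_m}\,\mathrm{Ret}.$$
Take $b=m/3$. By (3),
$$e^b\,\mathcal E(b)\le2.1\sqrt m\,6^{m/2}\,\mathrm{Ret}\le6^m\,\mathrm{Ret}.$$

The left side of Proposition 1 is at least $e^{-\epsilon b}\,\mathrm{Hit}$. Hence
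$$P^\epsilon R^{1-\epsilon}\le6^{\epsilon m}\kappa_\epsilon^k .$$
The choice $\epsilon=1/3$ bounds $F$. For $\epsilon=(1-\rho)/\rho$ we have $\kappa_\epsilon^2=\rho\,(4(1-\rho))^\epsilon$, and substituting $R\ge\rho^{k/2}$ bounds $P$. ∎

*Proof of Theorem 2.* Take $r_U$ so small that $U_x\subset\Omega$ for at least half of $\Omega$, and rescale so that $r_U=\sqrt n$. Write $x=(x_1,x_2)\in\mathbb R^m\times\mathbb R^k$.

Apply Lemma 1 to the projection of $\Omega$ on $\mathbb R^k$, with $s^2=k/(4(1-\rho))$. Let $i(x_2)\in\mathbb N$ label the cells. Put $r_V=\sqrt m$ and
$$f(x)=x_1+L\,i(x_2)\,e_1,$$
with $L$ so large that points in different cells never retrieve each other. Then
$$\mathrm{Ret}\le|\Omega|\,v_mv_k\,(4(1-\rho))^{-k/2}.$$

The ball $U_x$ contains $B_{\sqrt m}(x_1)\times B_{\sqrt k}(x_2)$. Averaging over the partition, some realization has
$$\mathrm{Hit}\ge c\,|\Omega|\,v_mv_k\,k^{-1/2}\rho^{k/2}.$$
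By (3), $v_mv_k/v_n\ge ck^{-1/2}$, which gives both bounds.

Finally, smooth the function $i$ in a thin neighbourhood of the finitely many spheres. This changes $f$ on a set of arbitrarily small volume, so it changes $\mathrm{Hit}$ and $\mathrm{Ret}$ by arbitrarily little. ∎

## Appendix C. Proof of Theorem 3

Consider points $y_1,\dots,y_N\in\mathbb R^d$ with distinct pairwise distances. Let $r_q$ be the distance from $y_q$ to its $K$th neighbour. The ball $B_q=B_{r_q}(y_q)$ contains exactly $K+1$ of the points. Write $q\to i$ if $i\in\mathcal N^y(q)$.

**Lemma 2 (Cones).** For $z\in\mathbb R^d$ and $b\ge0$, at most $C^dK$ indices $q$ satisfy $r_q\ge b/2$ and $|y_q-z|\le r_q+4b$.

*Proof.* Cover $B_{8b}(z)$ by $C^d$ sets of diameter at most $b/2$. Each contains at most $K+1$ such points.

Group the remaining points by their direction from $z$, using $C^d$ subsets of the unit sphere of diameter at most $1/2$. In one group, let $y_q$ be farthest from $z$, at distance $t$. Any other member, at distance $t'>8b$, lies within
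$$(t-t')+t'/2\le t-4b\le r_q$$
of $y_q$. So the group has at most $K+1$ members. ∎

**Lemma 3 (Covering a Neighbour Graph).** The pairs $q\to i$ can be covered by at most $C^dN/K$ products $S\times S'$ with $|S|\le C^dK$ and $|S'|\le K$.

*Proof.* Scan the balls $B_q$ by increasing radius, and keep each one that is disjoint from those already kept. At most $N/K$ are kept, and every $y_i$ is within $2r_i$ of a kept centre.

Order these centres $z_1,z_2,\dots$ so that each is as far as possible from the set of earlier ones. Let $\Delta_j$ be that distance, with $\Delta_1=\infty$.

Define the *class* of $i$ as the least $j$ with $|y_i-z_j|\le4r_i$. Then $\Delta_j\ge2r_i$, because a centre within $2r_i$ of $y_i$ is more than $2r_i$ from each of $z_1,\dots,z_{j-1}$.

Call $q$ *near* $j$ if $r_q\le\Delta_j$ and $|y_q-z_j|\le9r_q$. The centres with $\Delta_j\ge r_q$ are $r_q$-separated, so each $q$ is near at most $19^d$ indices.

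For each $j$ form a list with two kinds of entries:

- every $i$ of class $j$, with key $r_i$;
- every $q$ near $j$, with key $2r_q$.

All keys are at most $2\Delta_j$. Sort by key, putting the first kind first in ties. Cut the list into consecutive blocks of $K$ entries, the last possibly shorter. There are at most $(2+19^d)N/K$ blocks in total.

Fix a block of list $j$, with largest key $b$. Let $S'$ be its entries of the first kind, and let $S=\{q:q\to i\text{ for some }i\in S'\}$. If $q\to i\in S'$, then $r_i\le2r_q$, because $B_q\subset B_{2r_q}(y_i)$. Hence
$$|y_q-z_j|\le r_q+4r_i\le\min(9r_q,\ r_q+4b).$$
Lemma 2 bounds the number of such $q$ with $2r_q\ge b$. For any other $q$ we have $r_i\le2r_q<b\le2\Delta_j$. Then $q$ is near $j$, and its entry lies in this same block. Thus $|S|\le C^dK+K$. ∎

*Proof of Theorem 3.* Rescale so that $|\Omega|=N$, and define $r$ by $\omega_nr^n=K$. Fix a small $\delta=\delta(n)>0$ and a grid of cubes of side $\delta r$. Call a sample point *good* if its cube contains at most $(1+\delta)(\delta r)^n$ sample points and its $K$th neighbour is within $(1+\delta)r$.

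Since $K/N\to0$, a given point is farther than $2r$ from the boundary with probability tending to one. Since $K\to\infty$, Chebyshev's inequality then shows that it is good with probability tending to one. So with high probability only $o(N)$ points are bad.

By Lemma 2 with $b=0$, in-degrees in the neighbour graph of the sample are at most $C^nK$. Therefore only $o(NK)$ of its edges have a bad endpoint. The rest of the argument holds for every such sample.

*Upper bound.* For a set $S$ of good points, let $\phi_S$ equal $|S\cap I|/(\delta r)^n$ on each cube $I$. Then $\phi_S\le1+\delta$ and $\int\phi_S=|S|$.

Let $S'$ be another set of good points. The number of pairs in $S\times S'$ at distance at most $(1+\delta)r$ is at most
$$\iint\phi_S(x)\phi_{S'}(x')\mathbf 1_{|x-x'|\le(1+\delta+2\delta\sqrt n)r}\ \le\ 2\Big(\frac{\sqrt3}2\Big)^n\big(K|S||S'|\big)^{2/3}.$$
Here we used (2) with $\epsilon=1/3$, and took $\delta$ small. Given any embedding, sum this bound over the good parts of the products from Lemma 3. This gives $Q_K\le C^m(\sqrt3/2)^n+o(1)$.

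*Lower bound.* Put $s=(1-2\delta\sqrt n)r$. A ball of radius $s$ contains at most $(1+\delta)\omega_n(s+\delta\sqrt n\,r)^n\le K$ good points.

Partition $\Omega$ by Lemma 1. Send the good points of each cell to a tiny cluster in $\mathbb R^m$, and each bad point to its own cluster. Place the clusters far apart. Points in a common cluster are then neighbours in the embedding.

Each sample edge between good points is retained with probability at least $cn^{-1/2}\rho^{n/2}$, where $\rho=1-(1+\delta)^2r^2/(4s^2)$. This tends to $3/4$ as $\delta\to0$. So for small $\delta$ some partition gives the lower bound. ∎

## Appendix D. Proofs for Section 3

### D.1 Proof of Theorem 5

Under the probability law proportional to $e^{-\lambda|y-y'|^2}\pi$, let $(Y,Y')$ be the pair, $\Xi$ the mixing variable, and $T=|Y-Y'|^2$. Then
$$\Lambda'=t:=\mathbb ET,\qquad\Lambda''=-\operatorname{Var}T .$$
If $t=0$, then $\Lambda$ is constant and the theorem is trivial, so assume $t>0$.

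**Step 1: a variance bound.** We claim that $\eta:=2\lambda t/m<1$ and, writing $\eta=2\rho/(1+\rho)$ with $0<\rho<1$, that
$$\operatorname{Var}T\ge\frac{t^2}{mq},\qquad q=\frac{1+\rho^2}{(1+\rho)^2}.\tag{$*$}$$
Both claims are invariant under scaling, so take $\lambda=1/8$. Then $t=4m\eta$.

Let $G$ be an independent standard Gaussian in $\mathbb R^m$, and put $W=(Y+Y')/2+G$. We have
$$\tfrac18|y-y'|^2+\tfrac12\big|w-\tfrac{y+y'}2\big|^2=\tfrac14|w-y|^2+\tfrac14|w-y'|^2 .$$
So given $(\Xi,W)$, the vectors $Y,Y'$ are independent, each with law proportional to $e^{-|W-y|^2/4}\nu_\Xi(dy)$.

Let $\hat Y$ and $\Sigma$ be the mean and covariance of this law. Differentiation gives $\nabla_w\hat Y=\Sigma/2$. Put
$$g=\hat Y-W,\qquad M=\tfrac12(Y+Y')-\hat Y,\qquad b=\langle Y-\hat Y,\,Y'-\hat Y\rangle,\qquad\beta=\mathbb Eb^2 .$$
The variables $g,M,b,\Sigma$ have all moments, because $Y-W=(Y-Y')/2-G$ does.

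Since $G=-g-M$ and $M$ is conditionally centred,
$$\mathbb E\operatorname{tr}\Sigma=2m\eta,\qquad\mathbb E|M|^2=m\eta,\qquad\mathbb E|g|^2=m(1-\eta).$$
The field $g=2\nabla_w\log\int e^{-|w-y|^2/4}\nu_\Xi(dy)$ is not identically zero, so $\eta<1$. By Cauchy–Schwarz,
$$\beta=\mathbb E\operatorname{tr}\Sigma^2\ge4m\eta^2 .$$

Define
$$H=G+(1+\rho)g=\rho g-M,\qquad Z=\langle G,H\rangle-\operatorname{div}_wH .$$
With $(\Xi,Y,Y')$ fixed, $\nabla_wH=\frac{1+\rho}2\Sigma-\rho I$. Gaussian integration by parts gives $\mathbb E[Z\mid\Xi,Y,Y']=0$, so $Z$ is orthogonal to $T-t$. It also gives
$$\mathbb EZ^2=\mathbb E|H|^2+\mathbb E\operatorname{tr}\big[(\nabla_wH)^2\big]=m(2\rho-4\rho^2)+\tfrac14(1+\rho)^2\beta .$$

The variable $b$ is orthogonal to every square-integrable function of $(\Xi,W,Y)$, and likewise of $(\Xi,W,Y')$. Up to sums of such functions, $T$ equals $-2b$ and $Z$ equals $b/2$. Hence
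$$\mathbb E[bT]=-2\beta,\qquad\mathbb E[bZ]=\beta/2 .$$
Using $1-q=\eta/(1+\rho)$, we obtain
$$\begin{aligned}0&\le\mathbb E\Big[b+\frac q2(T-t)-2(1-q)Z\Big]^2\\&=\frac{q^2}4\operatorname{Var}T-(1-\eta^2)\beta+4m\eta^2(1-q-\eta^2)\\&\le\frac{q^2}4\operatorname{Var}T-4m\eta^2q .\end{aligned}$$
This is $(*)$.

**Step 2: integration.** Regard $\rho$ as a function of $\lambda$, defined by $\rho/(1+\rho)=\lambda t/m$. Logarithmic differentiation and $(*)$ give
$$\frac{\lambda\rho'}{\rho(1+\rho)}=1-\frac{\lambda\operatorname{Var}T}t\le\frac{1-\rho}{1+\rho^2}.$$
Equivalently, $d(\lambda)=\rho/(\lambda(1-\rho^2))$ is nonincreasing.

For a constant $a\ge0$, define $\rho_a$ by $\rho_a/(1-\rho_a^2)=a\lambda$. Then
$$\frac d{d\lambda}\big[\Lambda(\lambda)-m\sigma(a\lambda)\big]=\frac m\lambda\Big(\frac\rho{1+\rho}-\frac{\rho_a}{1+\rho_a}\Big),$$
which has the sign of $d(\lambda)-a$.

The bracket is nonnegative at $\lambda=0$, since $\pi$ has mass at most one. Suppose it is nonpositive at $\lambda_1>0$. Then $d(\lambda_1)\le a$, for otherwise the bracket would increase strictly on $(0,\lambda_1]$. Hence it stays nonpositive after $\lambda_1$. Take $a=u/\lambda_1$. ∎

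### D.2 Proof of Proposition 2

We assume throughout that $n$ is large, and put $\tau=e^{-n/33}$.

**Bessel estimates.** Let
$$j(\xi)=\int_{S^{n-1}}e^{i\xi\theta_1}d\theta=\Gamma(\alpha+1)(2/\xi)^\alpha J_\alpha(\xi),\qquad\alpha=n/2-1,$$
and let $z_1<z_2<\cdots$ be its positive zeros. We use the classical facts [21]
$$j(\xi)=\prod_i\Big(1-\frac{\xi^2}{z_i^2}\Big),\qquad\sum_iz_i^{-2}=\frac1{2n},\qquad z_1>\alpha,\qquad|J_\alpha|\le1 .$$
The function $j_+=j\,\mathbf 1_{[0,z_1]}$ is nonnegative and nonincreasing. We need four estimates.

**(a)** We have $|j|\le\tau$ on $[z_1/2,\infty)$. In particular, $|j-j_+|\le\tau$.

On $[z_1/2,z_1]$, use $0\le j(\xi)\le e^{-\xi^2/2n}$. Beyond $z_1$, use $|j|\le\Gamma(\alpha+1)(2/\alpha)^\alpha\le e^{-n/7}$.

**(b)** If $\xi\le z_1/2$ and $0\le h\le1$, then $j(\sqrt{1+h}\,\xi)\ge j(\xi)^{1+2h}$.

For $0\le a\le1/4$, convexity in $h$ gives $(1-a)^{2h}\le1-h(2a-a^2)\le1-ha/(1-a)$. Multiply by $1-a$ and apply this to each factor.

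**(c)** If $\zeta\le z_1/2$, then $j(\zeta)\ge e^{-\zeta^2/n}$. There is also $\lambda_\zeta\in[0,\zeta^2/n]$ such that $j_+(\zeta\sqrt T)\le j(\zeta)e^{\lambda_\zeta(1-T)}$ for all $T\ge0$.

With $a_i=\zeta^2/z_i^2$, take $\lambda_\zeta=\sum a_i/(1-a_i)$. Use $1-a\ge e^{-2a}$ and $\frac{1-aT}{1-a}\le e^{a(1-T)/(1-a)}$ on each factor.

**(d)** If $\zeta\le z_1/2$ and $A\le1$, then $j_+(\sqrt A\,\xi)\le j(\sqrt A\,\zeta)\big(1+j_+(\xi)/j(\zeta)\big)$ for all $\xi\ge0$.

For $\xi\ge\zeta$ this is monotonicity. For $\xi\le\zeta$, each factor of $j(\sqrt A\xi)/j(\xi)$ is nondecreasing in $\xi$.

**Step 1: a spectral representation.** Regard $\mathbb R^m$ as a subspace of $\mathbb R^n$. Apply Plancherel's theorem to $\mathbf 1_\Omega e^{i\zeta\langle\omega,f\rangle}$ and average over $\omega\in S^{n-1}$. As in [10], this gives a probability measure $\nu_\zeta$ on $[0,\infty)$, independent of $A$, with
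$$\mathbb E_A\,j(\zeta\sqrt T)=\int j(\sqrt A\,\xi)\,\nu_\zeta(d\xi).$$

Let $G$ be a standard Gaussian in $\mathbb R^n$. Averaging $j(\zeta\sqrt T)$ over $\zeta=\sqrt{2\lambda}\,|G|$ gives $e^{-\lambda T}$. So $\Phi(A,\lambda)$ is also a probability mixture of the functions $A\mapsto j(\sqrt A\xi)$. By (a), (b) and Jensen's inequality,
$$\Phi(1+h,\lambda)\ge\big(\Phi(1,\lambda)-\tau\big)_+^{1+2h}-\tau\qquad(0\le h\le1).\tag{4}$$
By (a) and the monotonicity of $j_+$,
$$\Phi(A,\lambda)\le\Phi(1,\lambda)+2\tau\qquad(A\ge1).\tag{5}$$

**Step 2: amplification.** Put $g(\lambda)=\lambda+\log\Phi(1,\lambda)$, so that $g(\lambda)\le\lambda$. Suppose $\lambda\le n/1000$ and $g:=g(\lambda)\ge\ell$. We show that
$$g(p\lambda)\ge2g,\qquad\text{where }p=1+192\lambda/n .$$

Let $h=g/(8\lambda)$. Then $h\le1/8$ and $nh\ge125\ell$, so $(1+h)^{n/2}-1\ge e^{nh/4}$. By (1) and $R/P\le e^\ell$, some $A\in[1,1+h]$ has
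$$\mathbb P_A(T\le1)\le e^{\ell-nh/4}\le e^{-nh/8}.$$

On the other hand, $\Phi(1,\lambda)\ge e^{-n/1000}$ is much larger than $\tau$. So (4) gives
$$\Phi(A,\lambda)\ge\tfrac12e^{(g-\lambda)(1+2h)}\ge\tfrac12e^{3g/4-\lambda}\ge2e^{-\lambda}.$$
Pairs with $T>1$ contribute at most $e^{-\lambda}$ to the left side. Hence $\mathbb E_A[e^{\lambda(1-T)}\mathbf 1_{T\le1}]\ge1$, and Hölder's inequality gives
$$\mathbb E_Ae^{p\lambda(1-T)}\ge\mathbb P_A(T\le1)^{-(p-1)}\ge e^{(p-1)nh/8}=e^{3g}.$$
By (5), $e^{g(p\lambda)}\ge e^{3g}-2\tau e^{p\lambda}\ge e^{2g}$, as claimed.

Replacing $\lambda$ by $p\lambda$ lowers $n/\lambda$ by at most $192$. Put
$$J=\lceil\log_2(n/\ell)\rceil,\qquad\lambda_*=\frac n{1000+192J}.$$
If $g(\lambda)\ge\ell$ for some $\lambda\le\lambda_*$, we could repeat the step $J$ times. This would produce $\lambda'\le n/1000$ with $g(\lambda')\ge2^J\ell\ge n$, contradicting $g(\lambda')\le\lambda'$. Therefore
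$$\Phi(1,\lambda)\le e^{\ell-\lambda}\qquad(0\le\lambda\le\lambda_*).\tag{6}$$
Together with (5), this proves the proposition for $A\ge1$.

**Step 3: shorter distances.** Let $A\le1$ and $\zeta^2\le n\lambda_*$. Then $\zeta\le z_1/2$ and $\lambda_\zeta\le\lambda_*$. Also $j(\sqrt A\zeta)\ge j(\zeta)\ge\tau$ by (c). Using (a), (c) and (6),
$$\int j_+\,d\nu_\zeta\le\mathbb E_1\,j_+(\zeta\sqrt T)+2\tau\le(e^\ell+2)\,j(\zeta).$$
Integrating (d) against $\nu_\zeta$ now gives
$$\mathbb E_A\,j(\zeta\sqrt T)\le(e^\ell+4)\,j(\sqrt A\,\zeta).$$

Average this over $\zeta=\sqrt{2\lambda}\,|G|$, with $\lambda\le\lambda_*/4$. The excluded event $\zeta^2>n\lambda_*$ has probability at most $\Pr(|G|^2>2n)\le(2/e)^{n/2}\le\tau$. Thus
$$\Phi(A,\lambda)\le(e^\ell+4)(e^{-\lambda A}+\tau)+\tau\le e^{2\ell-\lambda A}.$$
Finally, $\lambda_*/4\ge c_0n/\log(n/\ell)$ for a suitable absolute $c_0$. ∎

### D.3 Proof of Theorem 4

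We may assume $F>0$. Put $\ell=\log(n/F)$. We must show that $\ell\ge ck/\log^2(2n/k)$.

By decreasing $c$, we may assume that $n$ is large and that $\ell/n$ is below any prescribed absolute constant. We may also assume $m\ge n/2$, since otherwise we can regard $f$ as a map into $\mathbb R^{\lceil n/2\rceil}$. As $R/P\le1/F\le e^\ell$, Proposition 2 applies.

Define
$$\Psi(s)=\sigma\big(4\sigma^{-1}(s)\big)=4s-6s^2+O(s^3).$$
This function is analytic at zero. Choose an absolute $s_0>0$ such that, on $(0,s_0]$, the ratio $\Psi(s)/s$ is at most $4$ and has derivative at most $-1$.

Put $u=c_1/\log(n/\ell)$, with a sufficiently small absolute $c_1\le c_0/4$. Define $\rho,D,\lambda,s$ by
$$\frac\rho{1-\rho^2}=u,\qquad D=\frac1{1-\rho},\qquad\lambda=\frac{nu}D,\qquad s=\sigma(u).$$
We can arrange that $D\le2$, $u/2\le s\le s_0/4$ and $2\ell\le ns$. Note that $ns=\lambda-\frac n2\log(1-\rho^2)$.

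**The measure.** For $z\in\mathbb R^n$, take uniform probability on the sphere of radius $\sqrt{D/2}$ about $z$. Restrict it to $\Omega$, and let $\mu_z$ be its image under $f$. Set
$$\pi=\frac1{|\Omega|}\int_{\mathbb R^n}\mu_z\otimes\mu_z\,dz .$$
By Fubini's theorem, the law of $T$ under $\pi$ is the mixture of the $\mathbb P_A$ over $A=D(1-t)$, where $t$ has density $a_n(1-t^2)^{(n-3)/2}$ on $[-1,1]$. Here $\frac12\le a_n\le\sqrt n$. In particular, $\pi$ has mass at most one. Let $\Lambda$ be as in Theorem 5.

**Using recall.** The density of $A$ with respect to $d(A^{n/2})$ is
$$\frac{2a_n}{nD}\,A^{-1/2}\Big(\frac{2-A/D}D\Big)^{(n-3)/2}.$$
It decreases in $A$, and at $A=1$ it is at least $(1-\rho^2)^{n/2}/(2n)$. By (1),
$$e^{-\Lambda(\lambda)}\ge e^{-\lambda}\,\pi(T\le1)\ge\frac R{2n}\,e^{-ns}.$$
Hence
$$\Lambda(\lambda)\le ns+2\ell.\tag{7}$$

**Using precision.** Proposition 2 applies at $4\lambda$ and gives
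$$e^{-\Lambda(4\lambda)}\le e^{2\ell}\big(\mathbb E\,e^{-4nu(1-t)}+e^{-4\lambda}\big).$$
By the definition of $\sigma$, the expectation is at most $2\sqrt n\,e^{-(n-3)\sigma(4u)}\le4\sqrt n\,e^{-n\sigma(4u)}$.

Since $\rho\le u$ and $\sigma(4u)=4u-8u^2+O(u^4)$, we also have $4\lambda\ge n(4u-4u^2)\ge n\sigma(4u)$. As $5\sqrt n\le e^\ell$, we conclude that
$$\Lambda(4\lambda)\ge n\Psi(s)-3\ell.\tag{8}$$

**Comparing dimensions.** Put $s'=(ns+2\ell)/m$. Then $s'\le4s\le s_0$ and $s'-s\ge sk/n$. Theorem 5 and (7) give
$$\Lambda(4\lambda)\le m\Psi(s')=(ns+2\ell)\frac{\Psi(s')}{s'}\le ns\Big(\frac{\Psi(s)}s-(s'-s)\Big)+8\ell\le n\Psi(s)-ks^2+8\ell .$$
Comparing with (8) yields $ks^2\le11\ell$. That is,
$$k\le C\,\ell\log^2(n/\ell).$$

This implies $k/n\le C\sqrt{\ell/n}$, and hence $\log(n/\ell)\le C\log(2n/k)$. Substituting back gives $\ell\ge ck/\log^2(2n/k)$. ∎
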